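# Duality Gap Estimation for Spectrum Management by Helly's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $K$ interfering users divide positive power budgets among $N$ tones in order to maximize a concave, nondecreasing, $L$-Lipschitz utility of their average rates. For Lipschitz rate functions, Luo and Zhang proved that the Lagrangian duality gap of this nonconvex problem is $O(L/\sqrt N)$, and $O(L/N)$ for frequency flat channels. We obtain both estimates from one application of Helly's theorem to the constraints of the dual problem. For the same class of utilities, the argument bounds the gap by $2KLM/N$ whenever the per-tone rates lie in $[0,M]$, whether or not they are continuous or frequency flat. It does not use Lyapunov's theorem, the Shapley–Folkman lemma, a convexified primal problem, or a strong duality theorem.

**Keywords:** Spectrum management, Lagrangian relaxation, duality gap, Helly's theorem

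## I. Introduction

When several users transmit on the same tone, the signal of each is noise for the others. The achievable rates are then nonconcave in the transmit powers, and the best allocation of power over the tones is NP-hard to compute [9]. Lagrangian relaxation puts prices on rate and power, after which every tone can be treated separately. The resulting upper bound may exceed the best achievable utility. How fast this excess, the duality gap, decreases with the number $N$ of tones is a basic question in dynamic spectrum management (DSM).

### Existing work

Yu and Lui [17] explained the vanishing of the gap by frequency sharing, and Luo and Zhang [9] gave a proof based on Lyapunov's convexity theorem. The quantitative result that concerns us is the main theorem of their later paper [10, Theorem 2]. For concave, nondecreasing, Lipschitz utilities and Lipschitz rates, it bounds the gap by $O(1/\sqrt N)$, and by $O(1/N)$ in the frequency flat case. Its proof starts from strong duality for a continuum of tones. An optimal measurable spectrum is approximated by step functions on two nested grids, the powers are rescaled to restore feasibility, and the discrete and continuous duals are compared.

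A shorter route goes through the Shapley–Folkman lemma [14], which Aubin and Ekeland [1] applied to separable problems. Refinements appear in [2], [5], [7], [15], and convex functions of an average are treated in [3], [16]. The closest work to ours is that of Bi and Tang [2, Section 5.2]. They obtain an $O(1/N)$ gap for sum-rate DSM and remark that the argument can be adapted to the general problem. We therefore do not claim the order $1/N$ as new.

The Shapley–Folkman route has three parts. One identifies the dual value with the value of a convexified primal problem, decomposes a solution of that problem so that few tones are fractional, and converts the result into a feasible allocation. The first part needs a duality theorem of its own. In [15] this is strong duality for convex envelopes. In [2] it is the description of the dual value by the biconjugate of a perturbation function, combined with a semicontinuity lemma and a limiting argument.

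### Summary of contributions

1) We give a direct proof of [10, Theorem 2]. For a concave, nondecreasing, $L$-Lipschitz utility, positive budgets and rates in $[0,M]$, it yields the bound $2KLM/N$. A good dual solution is a solution of a system of convex inequalities in $N+2K$ unknowns. By Helly's theorem only small subsystems need to be solved, and we write their solutions down. No convexified problem or fractional allocation occurs.

2) The same proof covers frequency division multiple access (FDMA). For rates that are also Lipschitz, the bound implies strong duality for the continuous problem, which was the starting point in [10].

The complete proof is in Appendix B. Appendix A reproduces the short proof of Helly's theorem, so the only result quoted from convex analysis is the existence of a supergradient of the utility. We do not revisit the approximation algorithm of [10].

### Discussions

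Two ingredients are borrowed. The use of Helly's theorem to reduce a convex program to a few of its constraints is classical; see Rockafellar [12], Levin [8] and Borwein [4]. Our counting step, with one extra coordinate per tone, is the dual counterpart of the count in Zhou's proof of the Shapley–Folkman lemma [18]; see also [7, Theorem 3.3]. The simplification comes from making this count on the dual constraints, where it produces the multipliers and the gap estimate together. Helly-type results are also used in [7], but for a different purpose, namely to reduce the number of coupling constraints that enter a Shapley–Folkman bound.

## II. Primal and Dual Formulations

Vector inequalities are componentwise, $\mathbf e$ is the all-one vector, and $\mathbf e_k$ is the $k$th unit vector. Let $X=[0,S_{\max}]^K$ be the set of power vectors allowed on one tone, and let $P=(P_1,\dots,P_K)^{\mathrm T}>0$ be the vector of budgets. Powers $x\in X$ at frequency $f\in[0,1]$ produce the rate vector $R(x,f)\in\Re^K$. We write $r_n(x)=R(x,n/N)$ for $n=1,\dots,N$. An allocation $s=(s^1,\dots,s^N)\in X^N$ has average rates and powers

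$$u(s)=\frac1N\sum_{n=1}^N r_n(s^n),\qquad p(s)=\frac1N\sum_{n=1}^N s^n .$$

For a system utility $H$, the discretized DSM problem is

$$P_N^*=\sup\{H(u(s)) : s\in X^N,\ p(s)\le P\}. \tag{$P_d^N$}$$

We use the following assumptions.

**(A1)** The function $H:\Re^K\to[-\infty,\infty)$ is concave. On $\Re_+^K$ it is finite and nondecreasing, and it satisfies $|H(v)-H(w)|\le L\|v-w\|_\infty$.

**(A2)** There is an $M>0$ such that $0\le R(x,f)\le M\mathbf e$ for all $x\in X$ and $f\in[0,1]$.

A utility given only on $\Re_+^K$ is extended by $-\infty$. Put $H^*(\lambda)=\sup_{v\in\Re^K}\,(H(v)-\lambda^{\mathrm T}v)$. The Lagrangian dual function is

$$g_N(\lambda,\mu)=H^*(\lambda)+\mu^{\mathrm T}P+\frac1N\sum_{n=1}^N\sup_{x\in X}\big(\lambda^{\mathrm T}r_n(x)-\mu^{\mathrm T}x\big), \tag{1}$$

and the dual problem is

$$D_N^*=\inf\{g_N(\lambda,\mu):\lambda,\mu\in\Re_+^K\}. \tag{$D_d^N$}$$

Weak duality, $P_N^*\le D_N^*$, holds because every feasible $s$ and all $\lambda,\mu\ge0$ satisfy

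$$H(u(s))\le H^*(\lambda)+\lambda^{\mathrm T}u(s)+\mu^{\mathrm T}(P-p(s))\le g_N(\lambda,\mu). \tag{2}$$

Being a supremum of affine functions, $H^*$ is convex and lower semicontinuous. Also $H^*\ge H(0)$. Let $\Lambda=\{\lambda\ge0:\lambda^{\mathrm T}\mathbf e\le L\}$. Under (A1),

$$\text{for each } v>0 \text{ there is a } \lambda\in\Lambda \text{ with } H^*(\lambda)+\lambda^{\mathrm T}v=H(v). \tag{3}$$

Indeed, $H$ has a supergradient $\lambda$ at the interior point $v$ of its domain [13, Theorem 23.4]. This means that $H(w)\le H(v)+\lambda^{\mathrm T}(w-v)$ for all $w$, which is the equality in (3). Taking $w=v+\mathbf e_k$ gives $\lambda_k\ge0$. Taking $w=v-\epsilon\mathbf e$ for small $\epsilon>0$ gives $\lambda^{\mathrm T}\mathbf e\le L$.

### Example: rate maximization

The Shannon rates

$$R_k(x,f)=\log\Big(1+\frac{x_k}{\sigma_k(f)+\sum_{j\ne k}\alpha_{kj}(f)x_j}\Big),$$

with noise $\sigma_k(f)\ge\sigma>0$ and crosstalk $\alpha_{kj}(f)\ge0$, satisfy (A2) with $M=\log(1+S_{\max}/\sigma)$. The arithmetic mean and the minimum of the users' rates satisfy (A1) with $L=1$, and the harmonic mean satisfies it with $L=K$. The geometric mean is treated in Section III-B.

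## III. Duality Analysis

Our main result is the following estimate.

**Theorem 1** *Suppose that $P>0$ and that (A1) and (A2) hold. Then for every $N\ge1$ there are $\lambda\in\Lambda$ and $\mu\ge0$ with $g_N(\lambda,\mu)\le P_N^*+2KLM/N$. Consequently,*

$$0\le D_N^*-P_N^*\le\frac{2KLM}{N}. \tag{4}$$

Theorem 1 contains [10, Theorem 2]. There the utility satisfies (A1): concavity and monotonicity are carried over from Theorem 1 of that paper, as the text following its Theorem 2 confirms. The rates are nonnegative and satisfy

$$\|R(x,f)-R(x',f')\|_\infty\le L\big(|f-f'|+\|x-x'\|_\infty\big). \tag{5}$$

They are therefore bounded on $X\times[0,1]$, and (A2) holds with $M$ independent of $N$. Thus (4) gives both the general $O(L/\sqrt N)$ estimate and the frequency flat $O(L/N)$ estimate.

The tool for the proof is Helly's theorem in its usual form for infinite families.

**Proposition 1 (Helly [6])** *Let $\mathcal F$ be a family of closed convex subsets of $\Re^d$, and suppose that some finite subfamily has bounded intersection. If every subfamily of at most $d+1$ sets has a common point, then $\mathcal F$ has a common point.*

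To apply it, we replace the $n$th supremum in (1) by an unknown $t_n$, constrained by one linear inequality for each $x\in X$. There are now $N+2K$ unknowns, so only $N+2K$ of these inequalities have to be considered at a time. If they involve every tone, then all but $2K$ tones are involved exactly once, and each such tone comes with a single power vector. Switching off the other tones gives an allocation. If it exceeds a budget, a high price on that budget solves the subsystem. If it does not, its utility is at most $P_N^*$, and a supergradient of $H$ solves the subsystem. Proposition 1 is proved in Appendix A and Theorem 1 in Appendix B.

### A. Extension to FDMA formulations

The proof uses nothing about $X$ except that $0\in X\subseteq\Re_+^K$. Theorem 1 therefore holds, with the same constant, for

$$X=\{x\in[0,S_{\max}]^K: x_jx_k=0\text{ for all } j\ne k\}.$$

This choice gives the FDMA primal and dual problems of [10, Section IV-A]. A finite set of power levels that includes zero is covered in the same way.

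### B. Extension to proportional fairness

The geometric mean $H(v)=(v_1\cdots v_K)^{1/K}$ is among the examples in [10], but for $K\ge2$ it is not Lipschitz near the boundary of $\Re_+^K$. It can be reduced to Theorem 1 when the optimal utility is positive.

**Corollary 1** *Let $H$ be the geometric mean, and suppose that $P>0$, that (A2) holds, and that $P_N^*\ge\rho>0$. Then (4) holds with $L=(M/\rho)^{K-1}$.*

**Proof.** Note that $\rho\le P_N^*\le M$. The set $W=\{w\in[0,M]^K:H(w)\ge\rho\}$ is thus a nonempty compact subset of the open orthant. Let $\tilde H\ge H$ be the pointwise minimum of the tangent affine functions of $H$ at the points of $W$. For $w\in W$ we have $w_k\ge H(w)^K/M^{K-1}$, so

$$0\le\partial_kH(w)=\frac{H(w)}{Kw_k}\le\frac LK .$$

Hence $\tilde H$ satisfies (A1). It equals $H$ on $W$. If $v\in[0,M]^K\setminus W$, the segment from $v$ to $M\mathbf e$ contains a point $w\ge v$ with $H(w)=\rho$, so $\tilde H(v)\le\tilde H(w)=\rho\le P_N^*$. Replacing $H$ by $\tilde H$ therefore leaves $P_N^*$ unchanged, and it cannot decrease $D_N^*$. Now apply Theorem 1 to $\tilde H$. ∎

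For Shannon rates with bounded noise and crosstalk, the constant allocation $s_k^n=\min\{P_k,S_{\max}\}$ provides a $\rho$ independent of $N$.

## IV. The Continuous Formulation

In the continuous problem one maximizes $H\big(\int_0^1R(s(f),f)\,df\big)$ over measurable $s:[0,1]\to X$ with $\int_0^1s(f)\,df\le P$. Call its value $P_c^*$. Its dual value $D_c^*$ is the infimum over $\lambda,\mu\ge0$ of

$$g(\lambda,\mu)=H^*(\lambda)+\mu^{\mathrm T}P+\sup_{s}\int_0^1\big(\lambda^{\mathrm T}R(s(f),f)-\mu^{\mathrm T}s(f)\big)\,df,$$

where the supremum is over all measurable $s:[0,1]\to X$.

**Corollary 2** *Suppose that (5) holds in addition to the assumptions of Theorem 1. Then for every $N\ge1$,*

$$P_N^*-\frac{L^2}{N}\le P_c^*\le D_c^*\le P_N^*+\frac{2KLM+L^2}{N}.$$

*In particular, $P_c^*=D_c^*$.*

**Proof.** For $f\in((n-1)/N,n/N]$ and $x\in X$, condition (5) gives $\|R(x,f)-r_n(x)\|_\infty\le L/N$. Viewing a feasible discrete allocation as a step function therefore preserves its powers and changes its utility by at most $L^2/N$. This proves the first inequality. The second is weak duality, proved as in (2). The same estimate on the rates gives $g(\lambda,\mu)\le g_N(\lambda,\mu)+L^2/N$ for $\lambda\in\Lambda$, so the multipliers of Theorem 1 prove the third. Finally, $0\le D_c^*-P_c^*\le2(KLM+L^2)/N$ for every $N$. ∎

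The equality $P_c^*=D_c^*$ is known under weaker assumptions on the rates [9], [10]. Corollary 2 shows that for Lipschitz data it does not require Lyapunov's theorem.

## V. Discussions

Luo and Zhang suspected that their slower rate for frequency selective channels came from the method of proof [10, Section V]. Theorem 1 confirms this, in agreement with the remark of Bi and Tang [2]. The argument never compares one tone with another, so variation across frequency plays no role. The factor $2K$ in (4) is the number of multipliers, and $LM/N$ bounds the utility lost by switching off one tone.

The order $1/N$ cannot be improved under the assumptions of Theorem 1, even for frequency flat Lipschitz rates. Take $K=1$, $H(v)=v$, $S_{\max}=1$, $P=1/2$ and $R(x,f)=\max\{2x-1,0\}$, and let $N$ be odd. If a feasible allocation has $s^n>1/2$ on exactly $j$ tones, its total rate is at most $\min\{j,N-j\}$. Hence $P_N^*\le(N-1)/(2N)$. On the other hand, taking $v=1/2$ in the definition of $H^*$ and averaging the choices $x=0$ and $x=1$ in (1) gives

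$$g_N(\lambda,\mu)\ge\frac{1-\lambda}{2}+\frac\mu2+\frac{\lambda-\mu}{2}=\frac12 .$$

The gap is thus at least $1/(2N)$. We do not claim that the factor $2K$ is optimal. For the sum-rate utility, finer constants are available from [2].

## Appendix A: Proof of Proposition 1

This is Radon's argument [11]. We show by induction on $m$ that any $m$ sets $F_1,\dots,F_m\in\mathcal F$ have a common point. For $m\le d+1$ this is assumed. For $m\ge d+2$, choose $z_i\in\bigcap_{j\ne i}F_j$ for each $i$. The $d+1$ linear equations $\sum_ia_i=0$ and $\sum_ia_iz_i=0$ have a nonzero solution $a\in\Re^m$. Scale it so that its positive entries sum to one. Then

$$z:=\sum_{a_i>0}a_iz_i=\sum_{a_i<0}(-a_i)z_i$$

is expressed as a convex combination in two ways. For each $j$, one of the two omits the index $j$, so $z\in F_j$. This completes the induction.

Some finite subfamily has a compact intersection $Q$. The closed subsets $F\cap Q$ of $Q$, for $F\in\mathcal F$, have the finite intersection property, and hence have a common point. ∎

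## Appendix B: Proof of Theorem 1

Put $\gamma=P_N^*+2KLM/N$, which is finite because $H(0)\le P_N^*\le H(M\mathbf e)$. In the space of triples $(\lambda,\mu,t)\in\Re^K\times\Re^K\times\Re^N$, consider the closed convex sets

$$
\begin{aligned}
C&=\Big\{(\lambda,\mu,t):\ \lambda\in\Lambda,\ \mu\ge0,\ H^*(\lambda)+\mu^{\mathrm T}P+\frac1N\sum_{n=1}^Nt_n\le\gamma\Big\},\\
C_{n,x}&=\big\{(\lambda,\mu,t):\ t_n\ge\lambda^{\mathrm T}r_n(x)-\mu^{\mathrm T}x\big\},\qquad 1\le n\le N,\ x\in X.
\end{aligned}
$$

By (1), a point common to all of them satisfies $g_N(\lambda,\mu)\le\gamma$. Together with (2), this proves the theorem.

The intersection of $C,C_{1,0},\dots,C_{N,0}$ is bounded. Indeed, on it we have $\lambda\in\Lambda$, $\mu\ge0$, $t\ge0$ and $\mu^{\mathrm T}P+\frac1N\sum_nt_n\le\gamma-H(0)$, where $P>0$. Moreover, all the half-spaces $C_{n,x}$ contain the origin. By Proposition 1, it remains to show that any list of at most $N+2K$ of these half-spaces has a common point in $C$.

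Fix such a list. Note that when $\lambda,\mu\ge0$, the value $t_n=M\lambda^{\mathrm T}\mathbf e$ satisfies every inequality belonging to tone $n$.

*Case 1: some tone $m$ does not occur in the list.* By (3) there is a $\lambda\in\Lambda$ with $H^*(\lambda)<\infty$. Take $\mu=0$ and $t_n=M\lambda^{\mathrm T}\mathbf e$ for $n\ne m$. Then choose $t_m$ so negative that $(\lambda,\mu,t)\in C$.

*Case 2: every tone occurs in the list.* The set $B$ of tones that occur more than once then has at most $2K$ elements. For $n\notin B$, let $C_{n,s^n}$ be the unique listed half-space of tone $n$. For $n\in B$, put $s^n=0$. This defines an allocation $s$. Let

$$v=u(s)+\frac{2KM}{N}\,\mathbf e>0,$$

and choose $\lambda\in\Lambda$ for this $v$ by (3). Given $\mu\ge0$, set

$$t_n=\begin{cases}\lambda^{\mathrm T}r_n(s^n)-\mu^{\mathrm T}s^n,& n\notin B,\\ M\lambda^{\mathrm T}\mathbf e,& n\in B.\end{cases}$$

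The point $(\lambda,\mu,t)$ lies in every listed half-space. Since the rates are nonnegative and $|B|\le2K$, we have $\frac1N\sum_nt_n\le\lambda^{\mathrm T}v-\mu^{\mathrm T}p(s)$. Hence (3) gives

$$H^*(\lambda)+\mu^{\mathrm T}P+\frac1N\sum_{n=1}^Nt_n\ \le\ H(v)+\mu^{\mathrm T}\big(P-p(s)\big). \tag{6}$$

If $p_k(s)>P_k$ for some $k$, take $\mu$ to be a multiple of $\mathbf e_k$ so large that the right side of (6) is at most $\gamma$. Otherwise $s$ is feasible, and $\mu=0$ suffices, because

$$H(v)\le H(u(s))+\frac{2KLM}{N}\le\gamma .$$

Either way $(\lambda,\mu,t)\in C$. ∎
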